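\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,mathrsfs,enumitem,booktabs,hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{conv}[thm]{Convention}

\renewcommand{\phi}{\varphi}
\newcommand{\sk}{\mathsf{S}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\ops}{\mathscr{A}}
\newcommand{\qs}{\mathscr{Q}}
\newcommand{\pp}{\mathfrak{p}}
\newcommand{\qq}{\mathfrak{q}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\bp}{{\boxplus}}
\newcommand{\bm}{{\boxminus}}
\newcommand{\dpl}{\widehat{\boxplus}}
\newcommand{\dmi}{\widehat{\boxminus}}
\newcommand{\dere}{\mathsf{Re}}
\newcommand{\here}{\mathit{here}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\at}{\mathit{at}}
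\newcommand{\tile}{\mathit{tile}}
\newcommand{\step}{\mathit{step}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\ang}[1]{\langle #1\rangle}

\title[The boundary of decidability for epistemic skills]
{Epistemic Skills:\\ The Boundary of Decidability\\ for Knowability and Oblivion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The logics of epistemic skills of Liang and W\'ang express knowability and
forgettability by quantifiers that enlarge, reduce or replace the skill set of
an agent. This paper determines whether satisfiability is decidable for every
nonempty choice of these quantifiers, made agent by agent, together with every
choice of their group-knowledge and update operators, where updates name finite
skill sets. It is decidable exactly when there is a single quantifier, skills
cannot be copied between agents, distributed and field knowledge do not both
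occur, and, unless the quantifier is arbitrary reskilling, neither common
knowledge nor reskilling occurs. The quantifier may be nested freely and the
number of agents is unlimited. The decidable logics have elementary complexity
for arbitrary reskilling, and nonelementary complexity for arbitrary upskilling
and downskilling. The single-agent logic of knowledge with both of the latter
quantifiers is undecidable over all weighted models. Over possibly infinite
data tables, however, it is decidable and has a strongly complete
axiomatization by finitely many schemes.
\end{abstract}

\maketitle

\section{Introduction}

Quantification over epistemic change turns a logic of knowledge into a logic of
\emph{knowability}. The best-known example is arbitrary public announcement
logic \cite{BBDHHL08}, whose multi-agent version is undecidable \cite{FD08}.
Liang and W\'ang \cite{LW24a,LW26} proposed to quantify over \emph{epistemic
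skills} instead of announcements. In their weighted models, $E(w,u)$ is the set
of skills that fail to tell the worlds $w$ and $u$ apart, and $\gamma(a)$ is the
set of skills of agent $a$:
\[
w,\gamma\models K_a\phi \iff
u,\gamma\models\phi \text{ for all $u$ with } \gamma(a)\subseteq E(w,u).
\]

The framework supports common ($C$) and mutual ($E$) knowledge, distributed
knowledge ($D$), which uses the union of the skill sets of a group, and
\emph{field knowledge} ($F$), which uses their intersection \cite{LW24b}. Skill
sets change by upskilling ($+$), downskilling ($-$), reskilling ($=$) and
learning, which copies the skills of another agent ($\equiv$). The quantifiers
$\bp_a$, $\bm_a$ and $\Box_a$ range over all upskillings, downskillings and
reskillings of $a$. Thus $\neg\bp_a\neg K_a\phi$ says that $\phi$ is knowable,
and $\neg\bm_aK_a\phi$ that it is forgettable.

Satisfiability is treated in \cite{LW26} for the logics without updates and
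quantifiers. That paper suggests that quantifying over semantic objects may be
easier to analyze than quantifying over formulas. It names the boundary of
decidability as a primary goal for further work, and it also asks for
axiomatizations.

This paper locates the boundary. We count quantifiers together with their
subscripts, so that $\bp_a$ and $\bp_b$ are two quantifiers, and we assume that
the skill sets written in formulas are finite. Theorem~\ref{thm:main} states
that a logic with at least one quantifier is decidable if and only if
\begin{enumerate}
\item it has exactly one quantifier;
\item it does not have $\equiv$, and does not have both $D$ and $F$; and
\item if the quantifier is $\bp_a$ or $\bm_a$, it has neither $C$ nor $=$.
\end{enumerate}
The decidable logics are elementary for $\Box_a$ and nonelementary for $\bp_a$
and $\bm_a$. So one can decide arbitrarily nested statements about what one
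learner could come to know, and about what any number of other agents know of
this. The de dicto, implicit de re and explicit de re forms of knowledge of
\cite{LW26} can all be used for that learner (Corollary~\ref{cor:dere}).
Distributed and field knowledge are each harmless, but together they make every
quantifier undecidable. The quantified logics of \cite{LW26}, which provide
quantifiers for all agents, fail condition (1).

Condition (1) also prevents reasoning about arbitrary learning and arbitrary
forgetting together, and this combination is undecidable even with no other
agent present. Our second result recovers it on the models that come from data
tables, a main motivation of \cite{LW26}. Over possibly infinite tables, the
single-agent logic of $K$, $\bp$ and $\bm$ is decidable and is axiomatized by
finitely many schemes (Theorem~\ref{thm:tables}).

The difficulty on the positive side is that the quantifiers range over a full
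power set. This is close to known undecidability: the logic of an infinite
power set with its top removed is undecidable \cite{AK26}. We show that under
(1)--(3) the power set can be replaced by a tree with two endpoints added, times
a finite Boolean algebra. For tables we show that every preorder of size at most
the continuum with unique endpoints is an image of $\wp(\omega)$ under a map
that is a bounded morphism in both directions.

Several of the remaining techniques are borrowed. Describing models in monadic
second-order logic follows \cite{HWZ00}, and stratifying them by modal depth
follows work on products of modal logics \cite{GS98,GKWZ03}. Type elimination is
due to Pratt \cite{Pratt79}. The closest analogue of the case of $\Box_a$ is
propositional term-modal logic, which is undecidable but has a decidable monodic
fragment \cite{PR19}. Our tiling reduction is in the style of \cite{KKZ05}, and
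counting by alternations in a transitive order is familiar from
\cite{CZ97,GKWZ05}. The axioms and the filtration for tables extend those of
subset space logic \cite{DMP96}. Tense logics over arbitrary lattices are
axiomatized in \cite{WW22}.

Section~\ref{sec:logics} defines the logics and provides two tools for changing
models. Section~\ref{sec:dec} proves decidability. Section~\ref{sec:lower}
proves the lower bounds and completes the classification.
Section~\ref{sec:tables} treats tables, and Section~\ref{sec:discussion}
concludes.

\section{Logics}\label{sec:logics}

\begin{conv}[Parameters]
The sets of atoms and of agents and the set $\sk$ of skills are countably
infinite. A \emph{group} is a finite nonempty set of agents. Skill sets written
in formulas are finite, so that formulas are finite inputs. Quantifiers range
over arbitrary subsets of $\sk$, as in \cite{LW26}.
\end{conv}

\subsection{Syntax}

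With $p$ an atom, $a,b$ agents, $G$ a group and $S\subseteq\sk$ finite, the
full language is
\begin{align*}
\phi ::={}& p \mid \neg\phi \mid (\phi\to\phi) \mid K_a\phi \mid C_G\phi
 \mid D_G\phi \mid E_G\phi \mid F_G\phi \mid{}\\
& (+_S)_a\phi \mid (-_S)_a\phi \mid (=_S)_a\phi \mid (\equiv_b)_a\phi
 \mid \bp_a\phi \mid \bm_a\phi \mid \Box_a\phi .
\end{align*}
A hat denotes a dual, as in $\hat K_a=\neg K_a\neg$. A \emph{quantifier} is a
symbol $\bp_a$, $\bm_a$ or $\Box_a$, including its subscript. Let
$\ops\subseteq\{C,D,E,F,+,-,=,\equiv\}$ and let $\qs$ be a set of quantifiers.
The language $\lang(\ops;\qs)$ has the Boolean connectives, every $K_a$, the
operators of the types in $\ops$ for all agents and groups, and the quantifiers
in $\qs$.

\begin{defi}
The language $\lang(\ops;\qs)$ is \emph{tame} if
\begin{enumerate}
\item $\qs$ consists of one quantifier $Q_a$;
\item ${\equiv}\notin\ops$ and $\{D,F\}\not\subseteq\ops$; and
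\item either $Q_a=\Box_a$ or $\ops\cap\{C,=\}=\emptyset$.
\end{enumerate}
\end{defi}

\subsection{Semantics}

\begin{defi}[\cite{LW26}]
A \emph{model} $(W,E,\gamma,\beta)$ consists of a nonempty set $W$ of worlds, a
symmetric function $E:W^2\to\wp(\sk)$ such that $E(w,u)=\sk$ implies $w=u$, a
\emph{capability function} $\gamma$ from agents to $\wp(\sk)$, and a valuation
$\beta$ assigning a set of atoms to each world. It is a \emph{table} if
$\{(w,u)\mid s\in E(w,u)\}$ is an equivalence relation for every $s\in\sk$.
\end{defi}

Tables are the information systems of rough set theory \cite{Pawlak82}, without
repeated rows and possibly infinite: worlds are objects, skills are attributes,
and $E(w,u)$ is the set of attributes on which $w$ and $u$ agree.

The operators $K_a$, $D_G$ and $F_G$ are called \emph{basic}. The \emph{index}
$\gamma(O)$ of a basic operator $O$ is
\[
\gamma(K_a)=\gamma(a),\qquad
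\gamma(D_G)=\bigcup_{a\in G}\gamma(a),\qquad
\gamma(F_G)=\bigcap_{a\in G}\gamma(a).
\]
The \emph{range} of $\bp_a$, $\bm_a$ or $\Box_a$ at $X$ consists, respectively,
of the supersets of $X$, the subsets of $X$, or all skill sets. Write $wR_Xu$
for $X\subseteq E(w,u)$. Since only $\gamma$ changes during evaluation, it is
written next to the world. Atoms and connectives are interpreted as usual, and:
\begin{itemize}
\item $w,\gamma\models O\psi$ iff $u,\gamma\models\psi$ whenever
 $wR_{\gamma(O)}u$, for basic $O$;
\item $w,\gamma\models C_G\psi$ iff $u,\gamma\models\psi$ for all $u$ reachable
 from $w$ in one or more steps along $\bigcup_{a\in G}R_{\gamma(a)}$;
\item $(+_S)_a\psi$, $(-_S)_a\psi$, $(=_S)_a\psi$ and $(\equiv_b)_a\psi$ hold iff
 $\psi$ holds after $\gamma(a)$ is replaced by $\gamma(a)\cup S$,
 $\gamma(a)\setminus S$, $S$ and $\gamma(b)$, respectively;
\item for a quantifier $Q_a$, the formula $Q_a\psi$ holds iff $\psi$ holds after
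 every replacement of $\gamma(a)$ by a member of the range of $Q_a$ at
 $\gamma(a)$.
\end{itemize}
Finally, $E_G\psi$ means $\bigwedge_{a\in G}K_a\psi$. Expanding it costs at most
one exponential, which affects none of our bounds, so $E_G$ is ignored from now
on.

\subsection{Relational models over lattices}

Let $L=\Lambda\times\wp(T)$, where $\Lambda$ is a bounded lattice and
$T\subseteq\sk$ is finite. The bounds of any lattice are written $0$ and $1$.
The lattice $\wp(\sk)=\wp(\sk\setminus T)\times\wp(T)$ is of this form.

\begin{defi}
A \emph{relational model over $L$} is a tuple $N=(W,(R_x)_{x\in L},\beta)$ in
which each $R_x$ is a symmetric relation on $W$, $x\le y$ implies
$R_y\subseteq R_x$, $R_0=W^2$, and $R_1$ is contained in the identity.
\end{defi}

Formulas naming only skills in $T$ are interpreted by the clauses above.
Capability functions now take values in $L$, indices are computed by joins and
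meets, and ranges by the order of $L$. The updates $+_S$, $-_S$ and $=_S$ send
$(t,U)$ to $(t,U\cup S)$, $(t,U\setminus S)$ and $(0,S)$.

\begin{lem}[Realization]\label{lem:real}\
\begin{enumerate}
\item A formula is satisfiable iff it is true at some $w,\gamma$ in a relational
 model over $\wp(\sk)$.
\item If all relations of a relational model over $\wp(\sk)$ are equivalence
 relations, then the formulas true at any given $w,\gamma$ are jointly
 satisfiable in a table.
\end{enumerate}
\end{lem}
\begin{proof}
(1) The relations $R_X$ of a model form a relational model. Conversely, given a
relational model, it suffices to find $(W',E)$ and a surjection $\pi:W'\to W$
such that, for all $v\in W'$ and $X\subseteq\sk$,
\begin{equation}\tag{$*$}
\pi[\{v'\mid X\subseteq E(v,v')\}]=\{u\mid \pi(v)R_Xu\}.
\end{equation}
With the valuation $\beta\circ\pi$, an induction then shows that $v,\gamma$ and
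$\pi(v),\gamma$ satisfy the same formulas.

Let $W'$ consist of the pairs $(w,I)$ with $w\in W$ and $I$ a finite subset of
$\wp(\sk)$, and let $\pi(w,I)=w$. Put $E((w,I),(u,J))=X$ if
$I\mathbin{\triangle}J=\{X\}$, $X\ne\sk$ and $wR_Xu$. Put
$E((w,I),(w,I))=\sk$ if $wR_\sk w$. All other labels are empty. The inclusion
$\subseteq$ in $(*)$ holds because the relations decrease with $X$ and
$R_\emptyset=W^2$. For $\supseteq$, let $v=(w,I)$ and $wR_Xu$. Use
$v'=(u,I\mathbin{\triangle}\{X\})$ if $X\ne\sk$, and $v'=v$ if $X=\sk$.

(2) Let $W'$ be the tree of sequences $w_0X_1w_1\cdots X_nw_n$ with $w_0=w$,
$X_i\ne\sk$ and $w_{i-1}R_{X_i}w_i$. Label the edge into such a sequence by
$X_n$, and let $\pi$ return $w_n$. Let $E(v,v')$ be the intersection of the
labels on the path between $v$ and $v'$; this is $\sk$ exactly when $v=v'$. The
result is a table. In $(*)$, the inclusion $\subseteq$ holds because each edge
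of the path projects into the equivalence relation $R_X$. For $\supseteq$, use a
child of $v$ if $X\ne\sk$, and $v$ itself if $X=\sk$.
\end{proof}

Let $N$ be a relational model over $L'$, and let $h:L\to L'$ be monotone with
$h(0)=0$ and $h(1)=1$. Taking $R_{h(x)}$ as the relation for $x$ gives a
relational model $h^*N$ over $L$.

\begin{lem}[Transfer]\label{lem:transfer}
Let $\Gamma$ be a set of capability functions into $L$ that is closed under the
changes made by the updates and quantifiers of $\phi$. Suppose that, for every
$\gamma\in\Gamma$:
\begin{enumerate}[label=\textup{(T\arabic*)}]
\item $h$ commutes with the updates of $\phi$, and
 $h(\gamma(O))=(h\circ\gamma)(O)$ for each basic operator $O$ of $\phi$;
\item for each quantifier $Q_a$ of $\phi$, $h$ maps the range of $Q_a$ at
 $\gamma(a)$ onto its range at $h(\gamma(a))$.
\end{enumerate}
Then $h^*N,w,\gamma\models\psi$ iff $N,w,h\circ\gamma\models\psi$, for all
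worlds $w$, all $\gamma\in\Gamma$ and all subformulas $\psi$ of $\phi$.
\end{lem}
\begin{proof}
By induction on $\psi$. By (T1), each knowledge operator uses the same relation
on both sides, and updates lead to corresponding capability functions. By (T2),
the same is true of the choices offered by a quantifier.
\end{proof}

\section{Satisfiability for Tame Logics: Decidable}\label{sec:dec}

Throughout this section, $\phi$ is a formula of a tame language
$\lang(\ops;\{Q_a\})$ and $\Sigma$ is its set of subformulas. Let $S_0$ be the
set of skills in $\phi$, and $B$ the set of agents in $\phi$ other than $a$.
Capability functions are restricted to $B\cup\{a\}$.

\subsection{Reduction from the power set to a tree}

Choose distinct skills $s_b\notin S_0$ for $b\in B$. Put
$S_B=\{s_b\mid b\in B\}$ and $T=S_0\cup S_B$.

\begin{defi}
Let $L=\Lambda\times\wp(T)$, where $\Lambda$ is obtained by adding a new least
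element $0$ and a new greatest element $1$ to
\begin{itemize}
\item the tree $\omega^{<\omega}$ under the prefix order, if $Q_a=\bp_a$;
\item the tree $\omega^{<\omega}$ under the reverse order, if $Q_a=\bm_a$;
\item a countably infinite antichain of \emph{middle elements}, if
 $Q_a=\Box_a$.
\end{itemize}
Let $t_0$ be the root of the tree, or a fixed middle element. We speak of the
\emph{join case} if $F\notin\ops$, and of the \emph{meet case} otherwise. A
capability function $\gamma_0$ is \emph{initial} if there are sets
$U_a,U_b\subseteq S_0$ ($b\in B$) with
\[
\begin{array}{lll}
\gamma_0(a)=(t_0,U_a), & \gamma_0(b)=(0,\,U_b\cup\{s_b\})
 & \text{in the join case},\\[2pt]
\gamma_0(a)=(t_0,U_a\cup S_B), & \gamma_0(b)=(1,\,U_b\cup(S_B\setminus\{s_b\}))
 & \text{in the meet case}.
\end{array}
\]
\end{defi}

Each $\Lambda$ is a countable complete lattice, and there are finitely many
initial functions. Given $\gamma_0$, let $\Gamma$ be its closure under the
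updates of $\phi$ and the changes allowed by $Q_a$. The \emph{stage} of
$\gamma\in\Gamma$ is the first component of $\gamma(a)$, and the rest of the data
in $\gamma$ is its \emph{residue}. The first component of $\gamma(b)$ is $0$ or
$1$ for $b\in B$, so there are finitely many residues.

\begin{lem}\label{lem:tree}
The formula $\phi$ is satisfiable iff it is true at some $w,\gamma_0$ in a
relational model over $L$, with $\gamma_0$ initial. If $Q_a=\Box_a$, the model
can be chosen so that the middle elements are partitioned into infinite blocks,
and moving the stage within a block changes the truth value of no formula of
$\Sigma$ at any world.
\end{lem}
\begin{proof}
\underline{Left to right.} By Lemma~\ref{lem:real}, $\phi$ is true at some
$w,\delta$ in a relational model over $\wp(\sk\setminus S_0)\times\wp(S_0)$.
Write $\delta(i)=(X_i,U_i)$ for $i\in B\cup\{a\}$, and let $\gamma_0$ be the
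initial function given by the sets $U_i$.

We first make the lattice countable. Start from $w$ and the sets $X_i$, and
close off in $\omega$ steps under Boolean operations and under witnesses. That
is, whenever a formula of $\Sigma$ beginning with a quantifier or a knowledge
operator is false at a world and a capability function already collected,
collect a skill set, a world or a finite path that refutes it. This gives a
countable Boolean subalgebra $\mathbb A$ of $\wp(\sk\setminus S_0)$. The
restriction $N$ of the model to the collected worlds is a relational model over
$L'=\mathbb A\times\wp(S_0)$. By induction, the formulas of $\Sigma$ keep their
truth values in it.

Define a monotone $e:\Lambda\to\mathbb A$ with $e(0)=\emptyset$,
$e(1)=\sk\setminus S_0$ and $e(t_0)=X_a$ as follows. For $\bp_a$, map the
children of each node $t$ onto the members of $\mathbb A$ that include $e(t)$.
For $\bm_a$, map them onto those included in $e(t)$. For $\Box_a$, map
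infinitely many middle elements to each member of $\mathbb A$; these fibers are
the blocks. Define $h:L\to L'$ by
\[
h(t,U)=
\begin{cases}
\bigl(e(t)\cup\bigcup_{s_b\in U}X_b,\ U\cap S_0\bigr)
 & \text{in the join case},\\[2pt]
\bigl(e(t)\cap\bigcap_{s_b\in S_B\setminus U}X_b,\ U\cap S_0\bigr)
 & \text{in the meet case}.
\end{cases}
\]
This map is monotone, preserves $0$ and $1$, commutes with the updates, and
satisfies $h\circ\gamma_0=\delta$. For $\gamma\in\Gamma$, the first components
of the values of $\gamma$ form a chain, so $e$ preserves their joins and meets.
Hence $h$ preserves the indices of $D_G$ in the join case and those of $F_G$ in
the meet case. Since $D$ and $F$ do not both occur, (T1) holds.

For $\Box_a$, condition (T2) says that $h$ is onto. This is seen by taking $U$
disjoint from $S_B$ in the join case, and $U\supseteq S_B$ in the meet case.

For the other quantifiers, $h$ maps ranges into ranges by monotonicity. Let
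$\gamma(a)=(t,U)$ with $\gamma\in\Gamma$, and let $(Y,V)$ be in the range of
$Q_a$ at $h(t,U)$. We claim that $Y\supseteq e(t)$ for $\bp_a$, and
$Y\subseteq e(t)$ for $\bm_a$. This is immediate for $\bp_a$ in the join case
and for $\bm_a$ in the meet case. For $\bp_a$ in the meet case we have
$S_B\subseteq U$, because $a$ starts with these skills and cannot lose them.
Dually, $U\cap S_B=\emptyset$ for $\bm_a$ in the join case. In these two cases
the first component of $h(t,U)$ is $e(t)$, which proves the claim.

If $t$ is a node, choose a child $t'$ with $e(t')=Y$. Otherwise $t=1$ for $\bp_a$
and $t=0$ for $\bm_a$; then $Y=e(t)$, and we put $t'=t$. In all cases
$(t',(U\setminus S_0)\cup V)$ is in the range of $Q_a$ at $(t,U)$, and $h$ sends
it to $(Y,V)$. So (T2) holds, and $h^*N$ is the required model by
Lemma~\ref{lem:transfer}.

\underline{Right to left.} Identify the countably infinite sets
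$\sk\setminus T$ and $\Lambda$. Define $g:\wp(\Lambda)\to\Lambda$ by
$g(X)=\bigvee X$ for $\bp_a$ and $\Box_a$, and by
$g(X)=\bigwedge(\Lambda\setminus X)$ for $\bm_a$. It is monotone and onto, and
preserves the bounds. In the first case, $t\ge g(X)$ implies
$g(X\cup\{t\})=t$. In the second, $t\le g(X)$ implies $g(X\setminus\{t\})=t$.
Hence $g\times\mathrm{id}:\wp(\sk)\to L$ satisfies (T2).

Consider the capability functions into $\wp(\sk)$ whose first components at the
agents of $B$ are $\emptyset$ or $\Lambda$. They are closed under the updates
and the quantifier, and one of them is sent to $\gamma_0$. The first components
of each form a chain, so (T1) holds. Lemmas~\ref{lem:transfer}
and~\ref{lem:real} show that $\phi$ is satisfiable.
\end{proof}

\subsection{Profiles}

A profile records what holds at one world under all capability functions in
$\Gamma$.

\begin{defi}
A \emph{profile} is a set $\pp\subseteq\Sigma\times\Gamma$ in which the
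membership of an atom does not depend on $\gamma$, and which obeys the truth
clauses for the connectives, the updates and $Q_a$. For $x\in L$, write
$\pp\sim_x\qq$ if the following hold for all formulas of $\Sigma$ and all
$\gamma\in\Gamma$, and also with $\pp$ and $\qq$ exchanged:
\begin{enumerate}
\item if $(O\chi,\gamma)\in\pp$, $O$ is basic and $\gamma(O)\le x$, then
 $(\chi,\gamma)\in\qq$;
\item if $(C_G\chi,\gamma)\in\pp$ and $\gamma(b)\le x$ for some $b\in G$, then
 $(\chi,\gamma)\in\qq$ and $(C_G\chi,\gamma)\in\qq$;
\item if $x=1$, then $\pp=\qq$.
\end{enumerate}
A \emph{demand} of $\pp$ is a pair
$(O\chi,\gamma)\in(\Sigma\times\Gamma)\setminus\pp$ with $O$ basic. It is
\emph{met} by $\qq$ if $\pp\sim_{\gamma(O)}\qq$ and $(\chi,\gamma)\notin\qq$.
\end{defi}

The relations $\sim_x$ are symmetric and decrease with $x$. Each world $w$ of a
relational model over $L$ has the profile
$\{(\psi,\gamma)\in\Sigma\times\Gamma\mid w,\gamma\models\psi\}$, and
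$R_x$-related worlds have $\sim_x$-related profiles.

\subsection{Arbitrary upskilling or downskilling: decidable}

Let $Q_a$ be $\bp_a$ or $\bm_a$, so that $C$ and $=$ are absent. The
\emph{depth} of a formula is the nesting depth of its knowledge operators, and
$d$ is the depth of $\phi$. We shall meet demands for $d$ rounds only. Extra
care is needed when downskilling produces the index $0$, since $R_0$ reaches
every world.

Let $\Gamma^0$ consist of the members of $\Gamma$ with stage $0$. It is empty
for $\bp_a$. For $\bm_a$ it is finite, and closed under the updates and the
quantifier. Moreover,
\begin{equation}\tag{$\dagger$}
\gamma(O)\ne0 \text{ for } \gamma\in\Gamma\setminus\Gamma^0,
\qquad
\gamma(O)\ne1 \text{ for } \gamma\in\Gamma^0 .
\end{equation}
Indeed, updates change neither first components nor the skills in $S_B$. In the
join case, an index therefore lies above $\gamma(a)$ or contains some $s_b$, and
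its first component is the stage or $0$. In the meet case, it lies below
$\gamma(a)$ or omits some $s_b$, and its first component is the stage or $1$.
Both parts of $(\dagger)$ follow.

\begin{defi}
The \emph{trace} of $\pp$ is $\pp\cap(\Sigma\times\Gamma^0)$. Define $\sim^0_x$
like $\sim_x$, using only clause (1) and only $\gamma\in\Gamma^0$; it depends
only on traces. For a set $\Theta$ of traces, let $\GG_0$ be the set of profiles
with trace in $\Theta$. Let $\GG_{k+1}$ consist of those $\pp\in\GG_0$ each of
whose demands is met by a member of $\GG_k$. The set $\Theta$ is \emph{closed}
if
\begin{enumerate}[label=(\roman*)]
\item $\pp\sim^0_0\qq$ for all $\pp,\qq\in\GG_0$; and
\item for each demand $(O\chi,\gamma)$ of $\pp\in\GG_0$ with
 $\gamma\in\Gamma^0$, there is $\qq\in\GG_0$ with $\pp\sim^0_{\gamma(O)}\qq$ and
 $(\chi,\gamma)\notin\qq$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:levels}
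The formula $\phi$ is satisfiable iff, for some initial $\gamma_0$ and some
closed $\Theta$, a member of $\GG_d$ contains $(\phi,\gamma_0)$.
\end{lem}
\begin{proof}
\underline{Left to right.} Take the model of Lemma~\ref{lem:tree}, and let
$\Theta$ be the set of traces of its worlds. Conditions (i) and (ii) concern
traces only, so $\Theta$ is closed. By induction on $k$, the profile of every
world lies in $\GG_k$.

\underline{Right to left.} Let $W=\{(\pp,k)\mid k\le d,\ \pp\in\GG_k\}$, with
the valuation given by the profiles. Let $R_0=W^2$. Let $R_1$ relate $(\pp,k)$
to itself when $\pp\sim_1\pp$, and relate nothing else. For other $x$, let
$(\pp,k)R_x(\qq,l)$ iff
\[
\bigl(|k-l|\le1 \text{ and } \pp\sim_x\qq\bigr)
\quad\text{or}\quad
\bigl(k=l=0 \text{ and } \pp\sim^0_x\qq\bigr).
\]
This is a relational model over $L$. We show by induction on $\psi\in\Sigma$
that, if $\gamma\in\Gamma^0$ or $\psi$ has depth at most $k$, then
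\[
(\pp,k),\gamma\models\psi \iff (\psi,\gamma)\in\pp .
\]
Atoms, connectives, updates and the quantifier are covered by the definition of
a profile and the closure of $\Gamma^0$. Let $\psi=O\chi$ and $x=\gamma(O)$.

Suppose that $(\psi,\gamma)\in\pp$ and $(\pp,k)R_x(\qq,l)$. If
$\gamma\in\Gamma^0$, then $\pp\sim^0_x\qq$, where (i) is used for $x=0$. If
$\gamma\notin\Gamma^0$, then $k\ge1$ and $x\ne0$, so $\pp\sim_x\qq$ and
$l\ge k-1$. Either way $(\chi,\gamma)\in\qq$, and the induction hypothesis
applies at $(\qq,l)$.

Suppose that $(\psi,\gamma)\notin\pp$. If $k\ge1$, this demand is met by some
$\qq\in\GG_{k-1}$. For $x\ne1$, the world $(\qq,k-1)$ is an $R_x$-successor
refuting $\chi$. For $x=1$ we have $\qq=\pp$, and $(\pp,k)$ itself is such a
successor. If $k=0$, then $\gamma\in\Gamma^0$ and $x\ne1$, and (ii) supplies a
refuting successor $(\qq,0)$.

Hence $\phi$ is true at some $(\pp,d),\gamma_0$, and Lemma~\ref{lem:tree}
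applies.
\end{proof}

\begin{lem}\label{lem:updown}
Satisfiability is decidable for the tame languages with $\bp_a$ or $\bm_a$.
\end{lem}
\begin{proof}
The monadic second-order (MSO) theory of $\omega^{<\omega}$ with the prefix
order is decidable \cite{Rabin69}, hence so is that of $(\Lambda,\le)$. Elements
of $L$ and capability functions are given by an element of $\Lambda$ and finite
data. The order of $L$, the indices, the updates and the range of $Q_a$ are
first-order definable in these terms, so the closure $\Gamma$ is MSO definable.
A profile is a finite tuple of subsets of $\Lambda$, one for each formula and
residue. Being a profile, $\sim_x$, $\sim^0_x$ and the closedness of a given
$\Theta$ are therefore MSO definable, and so is $\GG_k$, by recursion on $k$.
These formulas are computable from $\phi$. As there are finitely many choices
of $\gamma_0$ and $\Theta$, the condition of Lemma~\ref{lem:levels} is an MSO
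sentence.
\end{proof}

\subsection{Arbitrary reskilling: elementary}

Let $Q_a=\Box_a$. Common knowledge may now occur, so a bound on depth is of no
use. We use the symmetry of $\Lambda$ instead. Note that $\Gamma$ is the product
of $\Lambda$ and a finite set of residues.

A pair $(\psi,\gamma)$ is \emph{global} if $\psi=O\chi$ with $\gamma(O)=0$, or
$\psi=C_G\chi$ with $\gamma(b)=0$ for some $b\in G$. In a relational model, it
says that $\chi$ holds at all worlds. Write $\pp\approx\qq$ if the two profiles
contain the same global pairs, and let $\approx_x$ be the intersection of
$\approx$ and $\sim_x$. The \emph{color} of $t\in\Lambda$ in $\pp$ is the set of
pairs (formula, residue) that $\pp$ contains at stage $t$.

\begin{defi}
A profile is \emph{regular} if it contains $(\chi,\gamma)$ whenever it contains
a global pair $(O\chi,\gamma)$ or $(C_G\chi,\gamma)$, and each color of a middle
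element is the color of infinitely many middle elements. A set $\mathcal P$ of
regular profiles is \emph{saturated} if, for all $\pp\in\mathcal P$:
\begin{enumerate}
\item each demand of $\pp$ is met by some $\qq\in\mathcal P$ with
 $\qq\approx\pp$;
\item if $C_G\chi\in\Sigma$ and $(C_G\chi,\gamma)\notin\pp$, then a nonempty path
 in $\mathcal P$ along $\bigcup_{b\in G}{\approx_{\gamma(b)}}$ leads from $\pp$
 to a profile omitting $(\chi,\gamma)$.
\end{enumerate}
\end{defi}

\begin{lem}\label{lem:sat}
The formula $\phi$ is satisfiable iff, for some initial $\gamma_0$, a member of
some saturated set contains $(\phi,\gamma_0)$.
\end{lem}
\begin{proof}
\underline{Left to right.} In the model of Lemma~\ref{lem:tree}, the profiles of
the worlds are regular, because the blocks are infinite. They are pairwise
$\approx$-related and form a saturated set.

\underline{Right to left.} Let $W$ be the $\approx$-class of the given profile
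within the saturated set, and let $R_x$ be $\sim_x$ on $W$. Regular profiles
with the same global pairs are $\sim_0$-related, so $R_0=W^2$, and this is a
relational model. An induction shows that $\pp,\gamma\models\psi$ iff
$(\psi,\gamma)\in\pp$. For knowledge operators, membership implies truth by
clauses (1) and (2) of the definition of $\sim_x$, and non-membership implies
falsity by saturation. Now apply Lemma~\ref{lem:tree}.
\end{proof}

\begin{lem}\label{lem:box}
Satisfiability for the tame languages with $\Box_a$ is decidable in elementary
time.
\end{lem}
\begin{proof}
Permutations of the middle elements act on $L$, on $\Gamma$ and on profiles, and
preserve all the notions above. The orbit of a regular profile is determined by
the colors of $0$ and $1$ and the set of colors of middle elements. The orbit of
a pair $(\pp,\gamma)$ is determined by these data, the residue of $\gamma$, the
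color of its stage, and whether the stage is $0$, $1$ or a middle element. There
are exponentially many residues, so at most triply exponentially many orbits.

Start from all regular profiles, and repeatedly delete those that violate a
saturation condition relative to the current set. No member of a saturated set
is ever deleted. Each round deletes whole orbits, so the process stops, and its
result is the largest saturated set.

To run it, form a finite graph on the orbits of pairs. Let $O$ range over the
basic operators of $\phi$ and the $K_i$ with $i\in B\cup\{a\}$. Draw an $O$-edge
from the orbit of $(\pp,\gamma)$ to that of $(\qq,\gamma)$ whenever
$\pp\approx_{\gamma(O)}\qq$. By invariance, a path in this graph lifts to a path
of profiles starting from any representative of its first vertex. So both
saturation conditions can be checked in the graph.

Finally, identify the middle elements with $\omega$. Whether given data describe
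an orbit, and whether a given edge is present, are MSO sentences over
$(\omega,<)$ of elementary length with a bounded number of quantifier
alternations. B\"uchi's procedure \cite{Buchi62} decides such sentences in
elementary time. The result follows from Lemma~\ref{lem:sat}.
\end{proof}

\subsection{Knowing de dicto and de re}

In \cite{LW26}, de dicto knowledge is $K_a\dpl_a\chi$ and implicit de re
knowledge is $\dpl_aK_a\chi$. Both lie in a tame language. Explicit de re
knowledge is expressed there with $\equiv$ and an auxiliary agent, which is not
tame. We therefore take it as a primitive $\dere_a\chi$, with the same meaning:
it holds at $w,\gamma$ iff there is an upskilling $\gamma'$ of $\gamma$ at $a$
such that $u,\gamma'\models\chi$ whenever $wR_{\gamma(a)}u$.

\begin{cor}\label{cor:dere}
Each tame language with $\bp_a$ remains decidable when $\dere_a$ is added.
\end{cor}
\begin{proof}
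Lemmas~\ref{lem:real} and~\ref{lem:transfer} extend to $\dere_a$, the latter by
(T2) for $\bp_a$. So does Lemma~\ref{lem:tree}: when closing off, collect a
witnessing skill set if $\dere_a\chi$ is true, and a refuting world for each
collected upskilling if it is false.

Call $(\gamma,\gamma')$ \emph{short} if $\gamma'$ is an upskilling of $\gamma$ at
$a$, and either the stage of $\gamma'$ is a child of that of $\gamma$ or both
stages are $1$. The verification of (T2) shows that, in the model constructed in
Lemma~\ref{lem:tree}, every true instance of $\dere_a\chi$ has a short witness.

Let a profile $\pp$ carry in addition, for each $\dere_a\chi\in\Sigma$, a set of
short pairs \emph{marked for $\chi$}. Require that some $(\gamma,\gamma')$ be
marked whenever $(\dere_a\chi,\gamma)\in\pp$. The profile of a world marks all
its short witnesses. Add to the definition of $\pp\sim_x\qq$, symmetrically,
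that $(\chi,\gamma')\in\qq$ whenever $(\gamma,\gamma')$ is marked for $\chi$ in
$\pp$ and $\gamma(a)\le x$. If $(\dere_a\chi,\gamma)\notin\pp$, let each
upskilling $\gamma'$ of $\gamma$ give a demand, which $\qq$ meets if
$\pp\sim_{\gamma(a)}\qq$ and $(\chi,\gamma')\notin\qq$.

Count $\dere_a$ towards depth. The proof of Lemma~\ref{lem:levels} then treats
$\dere_a\chi$ exactly as it treats $O\chi$, using a marked pair for one direction
and the new demands for the other. A short pair is determined by the stage of
$\gamma'$ and two residues. So the marks are finitely many further subsets of
$\Lambda$, and the proof of Lemma~\ref{lem:updown} applies.
\end{proof}

\section{Lower Bounds for Satisfiability}\label{sec:lower}

Atoms do not depend on skills, and accessibility is monotone in them.
Nevertheless, two nested knowledge operators can define arbitrary families of
nonempty proper skill sets. Fix an atom $z$. For a basic operator $O$ and an
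atom $q$, put
\[
\ang Oq:=\hat O(q\wedge O\neg z).
\]
At a given world, the truth of this formula depends only on the index of $O$.

\begin{lem}\label{lem:gadget}
Let $M$ be a model with domain $V$, and let $\Pi$ be a set of atoms other than
$z$ such that $z$ and all members of $\Pi$ are false throughout $M$. For
$v\in V$ and $q\in\Pi$, let
$P(v,q)\subseteq\wp(\sk)\setminus\{\emptyset,\sk\}$. Then $M$ can be extended by
worlds satisfying no atoms outside $\Pi\cup\{z\}$ so that, for all such $v,q$ and
all $O,\gamma$,
\[
v,\gamma\models\ang Oq \iff \gamma(O)\in P(v,q).
\]
If $\gamma(O)=\emptyset$, then $\ang Oq$ is false at every world of the
extension.
\end{lem}
\begin{proof}
For each $v$, $q$ and $X\in P(v,q)$, add a world $u$ satisfying only $q$, joined
to $v$ with label $X$. For each $s\in X$, add a world satisfying only $z$, joined
to $u$ with label $X\setminus\{s\}$. Add one more world satisfying only $z$. All
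other new labels are empty.

Let $Y=\gamma(O)$. If $Y=\emptyset$, then $O\neg z$ is false everywhere.
Otherwise, the $q$-worlds accessible from $v$ are those added for $v$, $q$ and
some $X\supseteq Y$. Such a world satisfies $O\neg z$ iff $Y$ is included in no
$X\setminus\{s\}$, that is, iff $Y=X$.
\end{proof}

\subsection{Reduction from tiling}

An instance of the tiling problem is a finite set $\mathcal T$ with relations
$H_1,H_2\subseteq\mathcal T^2$. A \emph{tiling} is a map
$\tau:\mathbb N^2\to\mathcal T$ with $(\tau(k,l),\tau(k+1,l))\in H_1$ and
$(\tau(k,l),\tau(k,l+1))\in H_2$ for all $k,l$. Its existence is undecidable
\cite{Berger66}.

\begin{lem}\label{lem:tiling}
Satisfiability is undecidable for every language that has a quantifier $Q_a$
together with \textup{(a)} a quantifier $Q'_b$ with $b\ne a$, or \textup{(b)}
$\equiv$, or \textup{(c)} both $D$ and $F$.
\end{lem}
\begin{proof}
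Let $a,a',b,c$ be distinct agents. Define a compound box $[*]$, with dual
$\ang*$, and basic operators $O_1,O_2$:
\[
\begin{array}{llll}
\text{(a)} & [*]=Q_aQ'_b, & O_1=K_a, & O_2=K_b;\\
\text{(b)} & [*]=(\equiv_a)_{a'}\,Q_a\,(\equiv_a)_b\,(\equiv_{a'})_a\,Q_a,
 & O_1=K_a, & O_2=K_b;\\
\text{(c)} & [*]=Q_a, & O_1=F_{\{a,b\}}, & O_2=D_{\{a,b\}}.
\end{array}
\]
Starting from any $\gamma$, the box $[*]$ leaves $c$ unchanged, and the pairs of
indices of $O_1,O_2$ that it reaches form a Cartesian product
$\XX_1\times\XX_2$. This is clear in (a). In (b), the skill set of $a$ is saved,
varied, copied to $b$, restored and varied again. In (c), the range of $Q_a$ is
an interval $[X_0,X_1]$ of $\wp(\sk)$. With $Y=\gamma(b)$, the map
$X\mapsto(X\cap Y,X\cup Y)$ sends this interval onto
$[X_0\cap Y,X_1\cap Y]\times[X_0\cup Y,X_1\cup Y]$.

Use atoms $m_1,m_2$ and $\Pi=\mathcal T\cup\{\here,\nxt\}$. Write $\ang iq$ for
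$\ang{O_i}q$, and $\bar\imath$ for $3-i$. Worlds marked $m_1$ represent columns,
and worlds marked $m_2$ represent rows. Put
\begin{align*}
\at_i&:=\hat K_c(m_i\wedge\ang i\here),\\
\tile_t&:=\at_1\wedge\at_2\wedge
 \bigwedge_{i=1,2}K_c(m_i\wedge\ang i\here\to\ang{\bar\imath}t).
\end{align*}
Let $\Phi$ be the conjunction of the following, for $i=1,2$:
\begin{enumerate}
\item $\ang*(\at_1\wedge\at_2)$;
\item $K_c(m_i\to\ang*\ang i\nxt)$;
\item $[*](\hat K_c(m_i\wedge\ang i\nxt)\to\at_i)$;
\item $[*](\at_1\wedge\at_2\to\bigvee_{t\in\mathcal T}\tile_t)$;
\item $[*](\tile_{t'}\to K_c(m_i\wedge\ang i\nxt\to\neg\ang{\bar\imath}t))$, for
 all $(t,t')\in\mathcal T^2\setminus H_i$.
\end{enumerate}
We show that $\Phi$ is satisfiable iff a tiling exists.

\underline{Left to right.} Let $\Phi$ hold at $w$. There the truth of $\at_i$
depends only on the $i$th coordinate in $\XX_1\times\XX_2$. By (1), choose
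$X^i_0\in\XX_i$ at which $\at_i$ holds. Given $X^i_k$ with this property, choose
a $c$-successor $u^i_k$ of $w$ satisfying $m_i\wedge\ang i\here$ at $X^i_k$. By
(2), it satisfies $\ang i\nxt$ at some $X^i_{k+1}\in\XX_i$. By (3), $\at_i$ holds
at $X^i_{k+1}$.

Every pair $(X^1_k,X^2_l)$ is reached by $[*]$. By (4), there is a tile
$\tau(k,l)$ such that $\tile_{\tau(k,l)}$ holds at this pair. Then $u^1_k$
satisfies $\ang2\tau(k,l)$ at $X^2_l$, and it satisfies $\ang1\nxt$ at
$X^1_{k+1}$. Applying (5) at $(X^1_{k+1},X^2_l)$ gives
$(\tau(k,l),\tau(k+1,l))\in H_1$. The argument for $H_2$ is symmetric.

\underline{Right to left.} Let $\tau$ be a tiling. Choose $\gamma(a)$ and
$\gamma(b)$ so that they divide $\sk$ into four infinite parts, and let
$\gamma(c)$ be a singleton. Each $\XX_i$ is then infinite, so we may choose
distinct sets $X^i_0,X^i_1,\ldots\in\XX_i\setminus\{\emptyset,\sk\}$. Take a
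world $w$, joined with label $\gamma(c)$ to worlds $u^i_k$ satisfying only $m_i$.
All other labels are empty. Apply Lemma~\ref{lem:gadget} with
$P(w,q)=\emptyset$ and
\begin{align*}
P(u^i_k,\here)&=\{X^i_k\}, & P(u^1_k,t)&=\{X^2_l\mid\tau(k,l)=t\},\\
P(u^i_k,\nxt)&=\{X^i_{k+1}\}, & P(u^2_l,t)&=\{X^1_k\mid\tau(k,l)=t\}.
\end{align*}
At $w$, the formula $\at_i$ holds exactly at the sets $X^i_k$, and $\tile_t$
holds exactly at the pairs $(X^1_k,X^2_l)$ with $\tau(k,l)=t$. This gives
(1)--(4), and (5) holds because $\tau$ is a tiling.
\end{proof}

\subsection{Reduction from counter machines}

For the rest of this section, $\blacksquare$ is $\bp_a$ or $\bm_a$, and
$\blacklozenge$ is its dual.

A two-counter machine has finitely many states. A state halts, or increments a
counter $i\in\{1,2\}$ and moves to a state $l'$, or tests a counter $i$. A test
moves to $l'$ if the counter is zero, and otherwise decrements it and moves to
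$l''$. It is undecidable whether the run from a state $l_0$ with both counters
zero is infinite \cite{Minsky67}.

\begin{lem}\label{lem:counter}
Satisfiability is undecidable for every language that has $\blacksquare$
together with \textup{(a)} $C$, or \textup{(b)} $=$, or \textup{(c)} a second
quantifier for $a$. It is undecidable already for formulas whose only modalities
are $K_a$, $\bp_a$ and $\bm_a$.
\end{lem}
\begin{proof}
Let $a,b,c$ be distinct, except that for the last assertion we take $c=a$ and
$\blacksquare=\bm_a$. In the three cases, define $\mathsf U\theta$ as
\[
\text{(a) }\ \theta\wedge C_{\{c\}}\theta,\qquad
\text{(b) }\ (=_\emptyset)_bK_b\theta,\qquad
\text{(c) }\ \Box_aK_a\Box_a\theta .
\]
In (c), if $\Box_a$ is absent, it is replaced by the equivalent $\bm_a\bp_a$. For
$\theta$ not mentioning $b$, the formula $\mathsf U\theta$ implies that $\theta$
holds, under the current capability function, at all worlds reachable in zero or
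more $c$-steps.

Let $\pi_i=\ang{K_a}q_i$ for atoms $q_0,\dots,q_4$, and put
\[
\rho\alpha:=\alpha\wedge\blacklozenge(\neg\alpha\wedge\blacklozenge\alpha),
\qquad
\eq(\alpha,\alpha'):=\blacksquare(\alpha\leftrightarrow\alpha').
\]
A number will be stored by applying $\rho$ that many times to a family of skill
sets. For $i=1,2$, the formula $\pi_i$ stores the number of increments of counter
$i$ so far, and $\pi_{i+2}$ the number of its decrements. The formula $\pi_0$
marks the initial skill set. Take atoms $r_{l,k}$ for states $l$ and
$k\in\mathbb Z/3\mathbb Z$. For $0\le j\le4$, let $\step(l,k,j)$ be
\[
\hat K_c(r_{l,k}\wedge\pi_0)\wedge\bigwedge_{i=1}^4\blacksquare
\Bigl(\bigl(\alpha_i\to K_c(r_{l,k}\to\pi_i)\bigr)\wedge
\bigl(\neg\alpha_i\to K_c(r_{l,k}\to\neg\pi_i)\bigr)\Bigr),
\]
where $\alpha_i=\rho\pi_i$ if $i=j$, and $\alpha_i=\pi_i$ otherwise. Let
$\delta_{l,k}$ be $\bot$ if $l$ halts, $\step(l',k+1,i)$ if $l$ increments
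counter $i$, and
\[
\bigl(\eq(\pi_i,\pi_{i+2})\to\step(l',k+1,0)\bigr)\wedge
\bigl(\neg\eq(\pi_i,\pi_{i+2})\to\step(l'',k+1,i+2)\bigr)
\]
if $l$ tests counter $i$. Finally, put
\begin{align*}
\theta&:=\bigwedge_{l,k}\Bigl(r_{l,k}\wedge\pi_0\to
 \delta_{l,k}\wedge\bigwedge_{i=1}^4\neg\eq(\pi_i,\rho\pi_i)\Bigr),\\
\Phi&:=r_{l_0,0}\wedge\pi_0\wedge\bigwedge_{i=2}^4\eq(\pi_1,\pi_i)
 \wedge\mathsf U\theta .
\end{align*}
We show that $\Phi$ is satisfiable iff the run is infinite.

\underline{Left to right.} Let $w_0,\gamma\models\Phi$, and let $\XX$ be the
range of $\blacksquare$ at $\gamma(a)$. For a world $u$, let $P_i(u)$ be the set
of $X\in\XX$ such that $\pi_i$ holds at $u$ when $a$ has skill set $X$. The range
of $\blacksquare$ at a member of $\XX$ is included in $\XX$. So $\rho$ acts on
subsets of $\XX$ independently of the world, and $\rho P\subseteq P$. A $c$-edge
under $\gamma$ remains a $c$-edge throughout $\XX$. This is trivial if $c\ne a$,
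and if $c=a$ it holds because $\XX$ consists of subsets of $\gamma(a)$.

Put $P=P_1(w_0)$. We construct a $c$-path $w_0,w_1,\dots$ such that
$w_n,\gamma\models r_{l_n,n}\wedge\pi_0$ and $P_i(w_n)=\rho^{e_i(n)}P$ for
$1\le i\le4$. Here $l_n$ is the state after $n$ steps, and the $e_i(n)$ are the
four numbers of increments and decrements. This holds for $n=0$.

Given $w_n$, the formula $\theta$ holds there, so $l_n$ does not halt and
$\rho^{e_i(n)+1}P\subsetneq\rho^{e_i(n)}P$ for each $i$. Since the sequence
$\rho^eP$ decreases, $P_i(w_n)=P_{i+2}(w_n)$ holds iff $e_i(n)=e_{i+2}(n)$, that
is, iff counter $i$ is zero. Hence $\delta_{l_n,n}$ yields the formula $\step$ for
the correct transition. Its first conjunct supplies $w_{n+1}$, and its other
conjuncts give the required values $P_i(w_{n+1})$. So the run is infinite.

\underline{Right to left.} Let $\gamma(a)=\gamma(c)=X_0$ be infinite and
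coinfinite. For $\bm_a$, let $P^e$ consist of the finite subsets of $X_0$ of odd
size at least $2e+1$. For $\bp_a$, let it consist of the supersets of $X_0$ whose
complements have such a size. In both cases $\rho P^e=P^{e+1}\ne P^e$.

Take worlds $w_n$ satisfying only $r_{l_n,n}$, with $E(w_n,w_{n+1})=X_0$ and all
other pairs labeled $\emptyset$. Apply Lemma~\ref{lem:gadget} with
$P(w_n,q_0)=\{X_0\}$ and $P(w_n,q_i)=P^{e_i(n)}$ for $1\le i\le4$. An antecedent
of $\theta$ holds only at some $w_n$, and only when $a$ has skill set $X_0$. There
the consequent holds. Indeed, counting modulo $3$ makes $w_{n+1}$ the only
$c$-successor of $w_n$ that satisfies $r_{l_{n+1},n+1}$. The one exception
arises under $\blacksquare$ when $c=a$ and the skill set is empty, and then all
$\pi_i$ and $\alpha_i$ are false everywhere, so the implications in $\step$ still
hold. Thus $\theta$ holds at all worlds for all skill sets of $a$, and
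$w_0,\gamma\models\Phi$.
\end{proof}

\subsection{Reduction from \texorpdfstring{$\mathbf K\times\mathbf K$}{KxK}}

The logic $\mathbf K\times\mathbf K$ has boxes $\Box_h$ and $\Box_v$, interpreted
on the product of a horizontal and a vertical Kripke frame, each box moving in
its own coordinate. Its satisfiability problem is nonelementary \cite{GJL15}.

\begin{lem}\label{lem:nonelem}
Satisfiability for $\mathbf K\times\mathbf K$ reduces in polynomial time to
satisfiability for $\lang(\emptyset;\{\blacksquare\})$.
\end{lem}
\begin{proof}
Let $\chi$ have modal depth $d$. Take $c\ne a$ and new atoms $\ell_i,m_i$ for
$1\le i\le d$, and put $\lambda_i=\ang{K_a}\ell_i$. Define a translation that
commutes with the connectives by $q^{i,j}=\ang{K_a}q$ and
\[
(\Box_h\psi)^{i,j}=\blacksquare(\lambda_{i+1}\to\psi^{i+1,j}),\qquad
(\Box_v\psi)^{i,j}=K_c(m_{j+1}\to\psi^{i,j+1}).
\]
Let $\Phi$ be the conjunction of $\chi^{0,0}$ and
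\[
\bigwedge_{1\le i,j\le d}\blacksquare
\Bigl(\bigl(\lambda_i\to K_c^j(m_j\to\lambda_i)\bigr)\wedge
\bigl(\neg\lambda_i\to K_c^j(m_j\to\neg\lambda_i)\bigr)\Bigr).
\]

Suppose that $w,\gamma\models\Phi$. The horizontal frame consists of
$(\gamma(a),0)$ and the pairs $(X,i)$ such that $X$ is in the range of
$\blacksquare$ at $\gamma(a)$ and $\lambda_i$ holds at $w$ with skill set $X$. It
has an edge from $(X,i)$ to $(Y,i+1)$ when $Y$ is in the range at $X$. The
vertical frame consists of $(w,0)$ and the pairs $(u,j)$ such that $u$ satisfies
$m_j$ and is reachable from $w$ by a $c$-path of length $j$. It has an edge from
$(u,j)$ to $(u',j+1)$ when $u'$ is a $c$-successor of $u$. Let $q$ be true at
$((X,i),(u,j))$ iff $\ang{K_a}q$ holds at $u$ with skill set $X$. By the second
conjunct of $\Phi$, the value of each $\lambda_i$ at such a world $u$ is the same
as at $w$. An induction therefore shows that a formula $\psi$ of depth at most
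$d-i-j$ holds at $((X,i),(u,j))$ iff $\psi^{i,j}$ holds at $u$ with skill set
$X$. So $\chi$ is satisfiable.

Conversely, by unraveling and the L\"owenheim--Skolem theorem, a satisfiable
$\chi$ holds at the roots of a product of two countable trees. Regard the
horizontal nodes as skills. For $\bp_a$, let $X_t$ be the set of nodes on the
path from the root to $t$, endpoints included. For $\bm_a$, let it be the
complement of that set. Take the vertical nodes as worlds, with $m_j$ true at
depth $j$ and each tree edge labeled by a singleton $\gamma(c)$. Let $\gamma(a)$
be $X_t$ for the root $t$. Apply Lemma~\ref{lem:gadget} with
$P(v,\ell_i)=\{X_t\mid t\text{ has depth }i\}$ and
$P(v,q)=\{X_t\mid q\text{ holds at }(t,v)\}$. The second conjunct of $\Phi$ holds
at the root, and the product constructed in the preceding paragraph is the given
one up to depth $d$. Hence $\Phi$ holds there.
\end{proof}

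The upper and lower bounds now combine into the classification, which is
displayed in Table~\ref{tbl:summary}.

\begin{thm}\label{thm:main}
Let $\qs$ be a nonempty set of quantifiers and
$\ops\subseteq\{C,D,E,F,+,-,=,\equiv\}$, with updates naming finite skill sets.
Satisfiability for $\lang(\ops;\qs)$ is decidable if and only if the language is
tame. For a tame language, it is elementary if and only if the quantifier is of
the form $\Box_a$.
\end{thm}
\begin{proof}
Tame languages are covered by Lemmas~\ref{lem:updown}, \ref{lem:box}
and~\ref{lem:nonelem}. If a language has quantifiers for two agents, or
$\equiv$, or both $D$ and $F$, then Lemma~\ref{lem:tiling} applies. Any other
language that is not tame has two quantifiers for the same agent, one of which is
$\bp_a$ or $\bm_a$, or it has $\bp_a$ or $\bm_a$ together with $C$ or $=$. Then
Lemma~\ref{lem:counter} applies.
\end{proof}

\begin{table}[ht]
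\caption{Satisfiability for logics with quantifiers. The operators $E$, $+$ and
$-$ make no difference.}\label{tbl:summary}
\small
\begin{tabular}{lccc}
\toprule
& \multicolumn{2}{c}{No $\equiv$, at most one of $D,F$}
& $\equiv$, or both\\
\cmidrule(lr){2-3}
Quantifiers & neither $C$ nor $=$ & $C$ or $=$ & $D$ and $F$\\
\midrule
$\Box_a$ only & elementary & elementary & undecidable\\
$\bp_a$ only & decidable, nonelementary & undecidable & undecidable\\
$\bm_a$ only & decidable, nonelementary & undecidable & undecidable\\
two or more & undecidable & undecidable & undecidable\\
\bottomrule
\end{tabular}
\end{table}

\section{Knowledge and Oblivion over Datasets}\label{sec:tables}

This section concerns the language with one agent and the modalities $K$, $\bp$
and $\bm$; subscripts are omitted. Arbitrary reskilling is definable in it as
$\bm\bp$. On a table, $K$ is the lower approximation for the current set of
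attributes, and the quantifiers add and delete attributes.

\subsection{Axioms}

Put $\mathsf T\phi=\dpl\bp\phi$ and $\mathsf B\phi=\dmi\bm\phi$. These formulas
say that $\phi$ holds when the agent has all skills and no skills, respectively.

\begin{defi}
The system $\mathbf{KO}$ has modus ponens and necessitation for $K$, $\bp$ and
$\bm$ as its rules. Its axioms are the tautologies, the S5 axioms for $K$, the S4
axioms for $\bp$ and $\bm$, and the following, where $p$ is an atom:
\[
\begin{array}{lll}
\text{Converse} & \phi\to\bp\dmi\phi & \phi\to\bm\dpl\phi\\
\text{Facts} & p\to\bp p & \neg p\to\bp\neg p\\
\text{Cross} & K\bp\phi\to\bp K\phi\\
\text{Endpoints} & \mathsf T\phi\leftrightarrow\bp\dpl\phi
 & \mathsf B\phi\leftrightarrow\bm\dmi\phi\\
\text{Omniscience} & \mathsf T(\phi\to K\phi)\\
\text{Oblivion} & \mathsf BK(\phi\to\bm\phi)
\end{array}
\]
\end{defi}

\begin{defi}
A \emph{cross model} is a nonempty set $Z$ with a preorder $\sqsubseteq$, an
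equivalence relation $\sim$, a valuation $\beta$, and maps $z\mapsto z^0$ and
$z\mapsto z^1$ on $Z$, such that:
\begin{enumerate}[label=(Z\arabic*)]
\item if $z\sqsubseteq y$, then $\beta(z)=\beta(y)$, $z^0=y^0$ and $z^1=y^1$;
\item if $z\sqsubseteq z'\sim y'$, then $z\sim y\sqsubseteq y'$ for some $y$;
\item $z^0\sqsubseteq z\sqsubseteq z^1$, no other point lies below $z^0$, and no
 other point lies above $z^1$;
\item each $\{z^1\}$ is a $\sim$-class, and $\{z^0\mid z\in Z\}$ is a
 $\sim$-class.
\end{enumerate}
The modalities $K$, $\bp$ and $\bm$ are interpreted by $\sim$, $\sqsubseteq$ and
$\sqsupseteq$.
\end{defi}

A table yields a cross model on $W\times\wp(\sk)$ with the same truth values. Put
$(w,X)\sqsubseteq(w,Y)$ for $X\subseteq Y$, put $(w,X)\sim(u,X)$ for
$X\subseteq E(w,u)$, and let $(w,X)^0=(w,\emptyset)$ and $(w,X)^1=(w,\sk)$.

The system is sound for cross models, hence for tables. Facts and Cross follow
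from (Z1) and (Z2). By (Z1) and (Z3), both sides of the first Endpoints axiom say
that $\phi$ holds at $z^1$, and both sides of the second that it holds at $z^0$.
The last two axioms then follow from (Z3) and (Z4).

\begin{lem}\label{lem:canonical}
Every $\mathbf{KO}$-consistent set is satisfiable in a countable cross model.
\end{lem}
\begin{proof}
Take the submodel of the canonical model generated by a maximal consistent
extension of the set. By Sahlqvist canonicity \cite{BRV01}, $\sim$ is an
equivalence relation, $\sqsubseteq$ is a preorder whose converse is the relation
of $\bm$, and (Z2) holds. By Facts, valuations are constant along $\sqsubseteq$.

Endpoints and S4 give
\[
\mathsf T\neg\phi\leftrightarrow\neg\mathsf T\phi,\qquad
\bp\phi\to\mathsf T\phi,\qquad
\mathsf T\phi\to\bp\mathsf T\phi,\qquad
\mathsf T\phi\to\mathsf T\bp\phi .
\]
By the third formula, $\mathsf T\phi\wedge\mathsf T\psi$ implies
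$\dpl(\bp\psi\wedge\dpl\bp\phi)$, which implies $\mathsf T(\phi\wedge\psi)$ in
S4. Together with the first formula and the monotonicity of $\mathsf T$, this
shows that $z^1=\{\phi\mid\mathsf T\phi\in z\}$ is maximal consistent. The other
three formulas show, in turn, that $z\sqsubseteq z^1$, that $z\sqsubseteq y$
implies $z^1=y^1$, and that no other point lies above $z^1$. Define $z^0$ dually
with $\mathsf B$. This proves (Z1) and (Z3).

By Omniscience, $\{z^1\}$ is a $\sim$-class. By Oblivion, each $y\sim z^0$
contains all formulas $\phi\to\bm\phi$, so that $y=y^0$. If $z\sim y$, then (Z2)
gives $y'$ with $z^0\sim y'\sqsubseteq y$. Thus $y'=(y')^0=y^0$, and
$z^0\sim y^0$. Since the model is generated by one point, all points $z^0$ are
$\sim$-related, which proves (Z4). Finally, take a countable elementary
substructure containing the generating point.
\end{proof}

\subsection{From cross models to tables}

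The order of a cross model need not resemble a power set. The joins used in
Lemma~\ref{lem:tree} would simulate only one of the two quantifiers, so a
different map is needed.

Call a preorder \emph{bounded} if it has elements $0\ne1$ such that
$0\le x\le1$ for all $x$, and no other element lies below $0$ or above $1$. A
monotone map $f$ between bounded preorders is a \emph{zigzag} if it preserves $0$
and $1$, every $y\ge f(x)$ is $f(x')$ for some $x'\ge x$, and every $y\le f(x)$
is $f(x')$ for some $x'\le x$. Zigzags compose. Write $\cc=2^{\aleph_0}$.

\begin{lem}\label{lem:zigzag}
For every bounded preorder $P$ with $|P|\le\cc$ there is a zigzag
$\wp(\sk)\to P$.
\end{lem}
\begin{proof}
We construct zigzags $\wp(\sk)\to\mathbb B\to\Delta\to P$, from right to left.

\emph{Step 1: a complete lattice $\Delta$.} Form the tree of finite walks
$x_0\varepsilon_1x_1\cdots\varepsilon_nx_n$ in $P$ with $x_0=0$, where either
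$\varepsilon_i$ is ``up'' and $x_{i-1}\le x_i$, or $\varepsilon_i$ is ``down'' and
$x_{i-1}\ge x_i$. Orient its edges accordingly. Let $u\le v$ if the path from $u$
to $v$ traverses every edge upwards. Add new bounds $0$ and $1$ to get a poset
$\Delta$ of size at most $\cc$. Sending each walk to its last entry, and bounds to
bounds, is a zigzag: at a walk, use its children, and at a bound, use
surjectivity.

To see that $\Delta$ is complete, let $A$ be a nonempty set of walks. If no walk
is an upper bound of $A$, its supremum is $1$. Otherwise, the walks that are upper
bounds form an intersection of subtrees, hence a subtree $J$. Fix $u\in A$. The
member of $J$ nearest to $u$ lies on the path from $u$ to every member of $J$.
These paths go upwards, so it is the least upper bound.

\emph{Step 2: a complete Boolean algebra $\mathbb B$.} Let $\mathbb B$ be the
completion of the free Boolean algebra on $\cc$ generators. The free algebra is
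dense in $\mathbb B$ and satisfies the countable chain condition, so
$|\mathbb B|=\cc$ \cite{Koppelberg89}. Let $\mathbb B_0$ be a subalgebra of size
less than $\cc$. Below each of its nonzero elements, choose a nonzero element of
the free algebra. Some generator $g$ occurs in none of the chosen elements, and
then
\begin{equation}\tag{$\ddagger$}
x\wedge g\ne0 \quad\text{and}\quad x\wedge\neg g\ne0
\qquad\text{for all nonzero } x\in\mathbb B_0 .
\end{equation}

We build $f:\mathbb B\to\Delta$ as an increasing union of monotone partial maps,
starting with $f(0)=0$ and $f(1)=1$. Enumerate $\mathbb B\times\Delta$ in order
type $\cc$. At the step for $(b,t)$, if $f(b)$ is undefined, set it to the join
of the values $f(x)$ already defined with $x\le b$. This preserves monotonicity.

If now $t>f(b)$, take $g$ as in $(\ddagger)$ for the subalgebra generated by the
current domain, and put $f(b\vee g)=t$. For $x$ in the old domain, $(\ddagger)$
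shows that $x\le b\vee g$ implies $x\le b$, and that $b\vee g\le x$ implies
$x=1$. As $b\ne1$, the element $b\vee g$ is new, and monotonicity is preserved.
If $t<f(b)$, put $f(b\wedge g)=t$, with the dual justification. Each step adds at
most two elements, so the domain has size less than $\cc$ at every step. The
union is a zigzag.

\emph{Step 3: the power set.} We use two classical theorems; see
\cite{Koppelberg89}. By the theorem of Fichtenholz and Kantorovich, $\wp(\sk)$
has a free subalgebra on $\cc$ generators. Map it homomorphically onto
$\mathbb B$. By Sikorski's theorem, a homomorphism from a subalgebra into a
complete Boolean algebra extends to the whole algebra. So there is a surjective
homomorphism $h:\wp(\sk)\to\mathbb B$. It is a zigzag, since $h(X)\le h(Y)$
implies $h(X\cup Y)=h(Y)$ and $h(X\cap Y)=h(X)$.
\end{proof}

In a table, a change of skills affects all worlds at once. The next proof
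arranges this by using many copies of each point of a cross model.

\begin{lem}\label{lem:slices}
The formulas true at a point of a countable cross model are jointly satisfiable
in a table.
\end{lem}
\begin{proof}
Let $W=Z\times\mathbb N^2$ and $o(z,i,j)=z^0$. A \emph{slice} is a partition of
$W$ into \emph{cells} together with a map $\lambda:W\to Z$, such that
$\lambda(w)^0=o(w)$ for all $w$ and $\lambda$ maps each cell onto a $\sim$-class.
It is \emph{full} if each $\sim$-class is the image of infinitely many cells, and
within each cell, every point of its image has infinitely many preimages.

One full slice has $\lambda(z,i,j)=z$, and its cells are the sets
$A\times\{i\}\times\mathbb N$ for $\sim$-classes $A$. Exchanging $w$ and $(z,0,0)$
in it gives:
\begin{equation}\tag{$\S$}
\text{if $z^0=o(w)$, then $\lambda(w)=z$ in some full slice.}
\end{equation}
The \emph{bottom slice} has one cell and $\lambda=o$. The \emph{top slice} has
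singleton cells and $\lambda(w)=o(w)^1$. Both are slices by (Z4). Let $P$ consist
of these two and all full slices. Put $\sigma\le\sigma'$ if the partition of
$\sigma'$ refines that of $\sigma$ and
$\lambda_\sigma(w)\sqsubseteq\lambda_{\sigma'}(w)$ for all $w$. Then $P$ is a
bounded preorder of size at most $\cc$.

We claim that each $z\sqsupseteq\lambda_\sigma(w)$ equals $\lambda_{\sigma'}(w)$
for some $\sigma'\ge\sigma$ in $P$, and each $z\sqsubseteq\lambda_\sigma(w)$
equals $\lambda_{\sigma'}(w)$ for some $\sigma'\le\sigma$. For the bottom and top
slices, this follows from (Z3) and $(\S)$. Let $\sigma$ be full, with map
$\lambda$, and let $A$ be the cell of $w$.

Suppose that $z\sqsupseteq\lambda(w)$. For each $y\sim z$, use (Z2) to choose
$y^*\sim\lambda(w)$ with $y^*\sqsubseteq y$, taking $z^*=\lambda(w)$. Choose
pairwise disjoint infinite sets $A_y\subseteq A\cap\lambda^{-1}(y^*)$ with
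$w\in A_z$, leaving infinitely many elements of each nonempty set
$A\cap\lambda^{-1}(x)$ unused. Split off $\bigcup_yA_y$ as a new cell, and
relabel the members of $A_y$ by $y$. This gives a full slice above $\sigma$.

Suppose that $z\sqsubseteq\lambda(w)$. By (Z2), each $u\in A$ can be relabeled by
a point $\sim$-related to $z$ and below $\lambda(u)$, with $w$ relabeled by $z$.
Do so, and merge $A$ with another cell whose image is the class of $z$. This gives
a full slice below $\sigma$, and proves the claim.

Let $f:\wp(\sk)\to P$ be a zigzag, by Lemma~\ref{lem:zigzag}. Let $R_X$ be the
equivalence relation given by the cells of $f(X)$, and give $w$ the valuation of
$o(w)$. This is a relational model over $\wp(\sk)$. By induction, $\psi$ holds at
$w$ with skill set $X$ iff it holds at $\lambda_{f(X)}(w)$ in $Z$. The case of
atoms uses (Z1), that of $K$ uses the definition of a slice, and those of $\bp$
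and $\bm$ use the claim and the fact that $f$ is a zigzag. Every point of $Z$ is
of the form $\lambda_{f(X)}(w)$, since $f$ is onto. Lemma~\ref{lem:real}(2) now
supplies a table.
\end{proof}

\subsection{Satisfiability over tables: decidable}

\begin{lem}\label{lem:filtration}
A formula of length $n$ that is satisfiable in a cross model is satisfiable in
one with at most $2^{2^{O(n)}}$ points.
\end{lem}
\begin{proof}
The \emph{type} of $z$ records which subformulas hold at $z^0$, at $z$ and at
$z^1$, whether $z=z^0$, and whether $z=z^1$. Let $[z]$ consist of the type of $z$
and the set of types in its $\sim$-class. There are $2^{2^{O(n)}}$ such objects.
Let $[z]\sim[y]$ if their sets of types agree. Let $\sqsubseteq$ be the transitive
closure of $\{([z],[y])\mid z\sqsubseteq y\}$, and read the valuation off the
types.

The class of $[z]$ is exactly the image of the class of $z$. Indeed, if
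$[y]\sim[z]$, then some $y'\sim z$ has the type of $y$, and so $[y']=[y]$. This
gives (Z2) for one generating step of $\sqsubseteq$, and then in general by
induction.

By (Z3), $z^0=z^1$ holds only if both equal $z$. So the type of $z$ determines
those of $z^0$ and $z^1$, and by (Z4) it determines $[z^0]$ and $[z^1]$. Take
these as $[z]^0$ and $[z]^1$. Then (Z1) holds for each generating step. Condition
(Z3) holds because types record whether a point is an endpoint, and (Z4) follows
from the description of the classes.

Subformulas have the same truth values at $z$ and $[z]$, by induction. For $K$,
use the description of the classes. For $\bp\psi$, a counterexample above $z$
gives one above $[z]$, while the truth of $\bp\psi$ persists along every
generating step and implies $\psi$. The case of $\bm\psi$ is dual.
\end{proof}

\begin{thm}\label{thm:tables}
For the single-agent language with $K$, $\bp$ and $\bm$, the system $\mathbf{KO}$
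is sound and strongly complete with respect to the class of all, possibly
infinite, tables. Satisfiability over this class is decidable in nondeterministic
doubly exponential time. Over all models it is undecidable.
\end{thm}
\begin{proof}
Soundness was noted above. By Lemmas~\ref{lem:canonical} and~\ref{lem:slices},
every consistent set is satisfiable in a table. By Lemmas~\ref{lem:slices}
and~\ref{lem:filtration}, a formula is satisfiable in a table iff it is
satisfiable in a cross model of doubly exponential size, and such a model can be
guessed and checked. The last assertion is part of Lemma~\ref{lem:counter}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The classification identifies two sources of undecidability. The first is the
ability to vary two skill sets independently. It can come from two learners, from
copying, or from a single learner observed through both distributed and field
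knowledge, since these two operators see complementary parts of her skill set.
The second is a directed change of skills combined with a modality that reaches
worlds at unbounded distance. Theorem~\ref{thm:main} shows that, among the
languages considered, every logic avoiding both is decidable.

For one agent on a table, knowledge at a fixed skill set stays within one
equivalence class, so the chain of configurations used in
Lemma~\ref{lem:counter} cannot be laid out. Theorem~\ref{thm:tables} shows that
all validities about adding and deleting attributes then follow from the
interaction of knowledge with the order of skill sets and its two endpoints.

Several questions remain. We have not determined the exact complexity of the
elementary cases. Our positive results concern arbitrary models and tables, and
do not settle satisfiability over finite ones. It would also be natural to extend
the classification to tables with several agents, and to axiomatize the tame
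logics.

\end{document}
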